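# What Nussbaum Gains Learn About Unknown Control Directions in Distributed Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nussbaum-gain strategies of Ye, Xu and Yin steer players with unknown control directions to the Nash equilibrium of a strongly monotone game. This paper asks whether the players have learned their directions when they arrive. The costs and regressors are smooth, and no persistent excitation is assumed.

For a first-order player with one unknown drift parameter, we determine exactly when the limiting Nussbaum gain has the stabilizing sign for almost every initial state. This fails precisely when the equilibrium action is a simple zero of the regressor, or is a double zero at which an explicit condition on the plant holds. In every other case convergence is also exponential for almost every initial state. The same positive conclusions hold for a double-integrator player whose drift is nonzero at the equilibrium.

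With a chain of $r\ge2$ unknown directions, all $r$ gains can settle at the wrong sign on an open set of initial states. Nevertheless, an explicit function of the controller signals converges, and for almost every initial state its limit is either zero or has the sign of the product of the directions. Already for affine plants, no further function of the directions can be recovered almost surely from the limit state.

## 1 Introduction

Players in a networked game may have to act through actuators whose polarity they do not know. The usual remedy is a Nussbaum gain [2], which sweeps through both signs with growing amplitude until the tracking error stops driving it. Ye, Xu and Yin [1] combined the Nussbaum-type adaptive design of [3] with the consensus-based reference generator of [4]. Their theorems state that the actions converge to the Nash equilibrium and that the adaptive variables remain bounded.

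It is tempting to regard the sweep as a search that ends when the correct sign has been found. The stability proofs do not show this. They do not even show that the gain has a limit, because its argument need not be monotone when a parameter estimator is present. The question matters whenever the final controller is to be reused or read as a diagnosis of the actuator.

Limits of adaptive controllers have been studied in other settings. Townley [5] examined generic stabilization by the limit gains of universal switching controllers for linear plants. For adaptive backstepping with known directions, Krstić [6] proved convergence of the estimates and used invariant manifolds to show that linearly unstable limits are exceptional. We use that idea repeatedly. Townley [7] showed that degenerate limits can nevertheless attract open sets, so they need a separate analysis. Generic losses of stability along curves of equilibria are described in [8]. Exponential regulation under unknown directions has been obtained by redesigning the controller [9]. **As far as we know, it has not been determined what the limit of the adaptive Nussbaum design in [1], [3] reveals about the control directions.**

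The contributions are as follows.

1. For first-order players with a scalar parameter, every solution converges, and a necessary and sufficient condition for almost sure learning is given. Under this condition, the asymptotic convergence in [1] is almost surely exponential. Learning and exponential convergence also hold almost surely for double-integrator players with nonzero drift at the equilibrium.
2. For chains of any order, a test for the product of the directions is given. It may be inconclusive, but it is almost surely not wrong. If all steady-state drifts are nonzero, it is conclusive at every normally attracting limit.
3. For every order $r\ge2$, we construct $2^{r-1}$ affine plants that realize all sign patterns with a given product and share attracting limits. The individual directions therefore cannot in general be read from the limit state.

Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 proves the main results, and Section 5 treats the fully distributed implementation. Examples and conclusions follow in Sections 6 and 7.

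## 2 Preliminaries

As in [1], the Nussbaum function is $N(k)=k^2\sin k$. Its primitive is
$$M(k)=(2-k^2)\cos k+2k\sin k-2.$$
For $b\ne0$, the function $bM(k)+k$ is unbounded below on both half-lines. "Null" and "almost every" refer to Lebesgue measure.

**Definition 1.** A zero $q$ of a vector field $F$ is a *rest point*. It is *regular* if the nearby rest points form a manifold with tangent space $\ker DF(q)$ at $q$. Its *normal eigenvalues* are the eigenvalues of $DF(q)$ left after removing as many zeros as the dimension of this manifold. A regular rest point is *attracting* if all normal eigenvalues have negative real part. It is a *fold* if one is a simple zero and the others have negative real part.

**Lemma 1** ([10, Chapter 5]). *Let $q$ be a rest point of a $C^{10}$ vector field.*

*(i) If the linearization has an eigenvalue with positive real part, the forward orbits that stay sufficiently near $q$ lie on a $C^1$ submanifold of positive codimension.*

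*(ii) Otherwise, there are local $C^9$ coordinates in which $\dot\eta=G(\eta)$ and $\dot\varsigma=A(\eta,\varsigma)\varsigma$. Here $A(0,0)$ is Hurwitz and the spectrum of $DG(0)$ lies on the imaginary axis.*

In case (ii), let $W$ be a local center manifold. It contains all nearby rest points. Projection along the sets $\eta=\text{const}$ gives, on arbitrarily small neighborhoods of $q$, a submersion $\Pi$ onto $W$ that commutes with the flow. An orbit stays in such a neighborhood if and only if its projection does, and then the two approach each other exponentially.

**Lemma 2** ([11, Chapter 2]). *If $A_{22}$ and $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz, then so is*
$$\begin{pmatrix}A_{11}&A_{12}\\ \Lambda A_{21}&\Lambda A_{22}\end{pmatrix}$$
*for all large $\Lambda$.*

**Lemma 3.** *Let $d\eta/ds=G(\eta,s)$ be $C^1$ on an open subset of $\mathbb R^2\times(-\infty,s_*)$, and let $K\subset\mathbb R^2$ be compact with zero area. The solutions that approach $K$ as $s\uparrow s_*$, and along which $\int^s\operatorname{div}_\eta G$ is bounded below, fill a null subset of $\mathbb R^3$.*

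*Proof.* Otherwise, the theorems of Fubini and Egorov give a set of positive area in some plane $s=s_0$ on which the approach and the lower bound are uniform. By Liouville's formula, its images have area bounded away from zero. They also lie in shrinking neighborhoods of $K$, a contradiction. $\square$

## 3 Problem Formulation

Player $i$ has a scalar action and a cost $f_i$. The optimization module of [1] generates its reference $y_i$ by
$$
\dot y_i=-\nabla_if_i(\hat{\mathbf y}_i),\qquad
\dot{\hat y}_{ij}=-\delta\bar\delta_{ij}\Big(\sum_l a_{il}(\hat y_{ij}-\hat y_{lj})+a_{ij}(\hat y_{ij}-y_j)\Big),\tag{1}
$$
where $(a_{ij})$ is the adjacency matrix and $\bar\delta_{ij}>0$.

**Assumption 1.** The costs and the regressors below are $C^\infty$. The pseudo-gradient is globally Lipschitz and strongly monotone, the graph is undirected and connected, and $\delta$ is sufficiently large.

The equilibrium of (1) is then globally exponentially stable; see [4] and [1, Lemma 3]. The module does not depend on the physical states, so we fix one player and drop its index. Let $x^*$ be its equilibrium action. Each derivative of $y$ is a smooth function of the module state that vanishes at the equilibrium. Hence, for some $\lambda_0>0$,
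$$
|y-x^*|+|y^{(m)}|=O(\exp(-\lambda_0t)),\qquad m\ge1.\tag{2}
$$

The first class of players has action $x=x_1$ and dynamics
$$
\dot x_j=b_jx_{j+1}+\phi_j(x_1,\dots,x_j)^T\theta_j,\qquad 1\le j\le r,\qquad x_{r+1}=u,\tag{3}
$$
where $b_j\neq0$ and $\theta_j$ are unknown. With $\alpha_0=y$ and $u=\alpha_r$, the regulator is
$$
\begin{gathered}
z_j=x_j-\alpha_{j-1},\qquad h_j=z_j+w_j^Tp_j+\psi_j,\\
\alpha_j=N(k_j)h_j,\qquad \dot k_j=z_jh_j,\qquad \dot p_j=z_jw_j.
\end{gathered}\tag{4}
$$
Here $p_j$ is a parameter estimate, $w_1=\phi_1$ and $\psi_1=0$. For $j\ge2$, the vector $w_j$ stacks $\phi_j$ with $-(\partial_{x_l}\alpha_{j-1})\phi_l$ and $-(\partial_{x_l}\alpha_{j-1})x_{l+1}$ for $l<j$. The term $-\psi_j$ is the part of $\dot\alpha_{j-1}$ caused by the adaptive variables and the reference.

For $r=1,2$ and scalar $\theta_j$, these are the first and third strategies of [1]. For $r\ge3$, (4) continues the same recursion, and the derivatives of $y$ up to order $r-1$ are assumed available.

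The remaining strategy of [1] concerns the double integrator with scalar $\theta$ and $b\ne0$. With $e=x-y$, $\xi=e+v$ and $h=\xi+\phi(x)p+\dot e$, its closed loop is
$$
\dot x=v,\qquad \dot v=bN(k)h+\phi(x)\theta,\qquad \dot k=\xi h,\qquad \dot p=\phi(x)\xi.\tag{5}
$$

Let $\zeta$ be the state of the plant and its regulator, and let $F(\zeta)$ be the vector field obtained by setting $y\equiv x^*$. Rest points refer to $F$. A statement for almost every $\zeta(0)$ is meant for *each* initial state of (1). A *joint initial state* consists of $\zeta(0)$ and the initial state of (1).

**Definition 2.** A player with one unknown direction *learns its direction* if $bN(k(\infty))<0$ for almost every $\zeta(0)$.

**Remark 1.** Almost sure statements do not cover a particular initialization such as $k(0)=p(0)=0$. Also, the question concerns what the limit state retains. It does not concern what a separate identifier could extract from the whole trajectory.

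## 4 Main Results

Assumption 1 is in force throughout this section.

### 4.1 Supporting lemmas

The boundedness argument in the next lemma is that of [1], [3]. For (5), put $z=(e,\xi)$.

**Lemma 4.** *Every solution of (3)–(4) or (5) exists for all $t\ge0$ and is bounded. Moreover, $z$ and $\dot\zeta$ belong to $L^2$ and tend to zero.*

*Proof.* Each stage satisfies
$$\dot z_j=b_jN(k_j)h_j+w_j^T\vartheta_j+\psi_j+d_j$$
for a constant vector $\vartheta_j$. Here $d_j=b_jz_{j+1}$ with $z_{r+1}=0$, and $d_1$ has the additional term $-\dot y$. For $V_j=(z_j^2+|p_j-\vartheta_j|^2)/2$,
$$\dot V_j=(b_jN(k_j)+1)\dot k_j-z_j^2+z_jd_j.$$
On the maximal interval of existence it follows that
$$V_j+\tfrac12\int_0^tz_j^2\le b_jM(k_j)+k_j+\text{const}+\tfrac12\int_0^td_j^2 .$$
If $d_j\in L^2$, the continuous function $k_j$ cannot pass a value at which the right side would be negative. Thus $k_j,p_j,z_j$ are bounded and $z_j\in L^2$. Apply this for $j=r,\dots,1$. Then $x_1,\dots,x_r$ are successively bounded, and the solution is global. For (5), apply the same argument to $\xi$, with $\psi=\dot e$ and $d=0$, and use $\dot e=-e+\xi-\dot y$.

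The adaptive variables have derivatives $O(|z|)$. The plant state is a smooth function of these variables, of $z$, and of $y$ and its derivatives. Hence
$$|\dot\zeta|+|\ddot z|=O\big(|z|+|\dot z|+\exp(-\lambda_0t)\big).$$
The identity $\int|\dot z|^2=[z^T\dot z]-\int z^T\ddot z$ and the Cauchy–Schwarz inequality now give $\dot z\in L^2$. Therefore $\dot\zeta\in L^2$, and Barbalat's lemma gives the limits. $\square$

Call a set of rest points *negligible* if only a null set of $\zeta(0)$ leads to a limit in it. Call a rest point *linearly unstable* if $DF$ has an eigenvalue with positive real part there.

**Lemma 5.** *(a) Let $Z$ be a set of rest points. Suppose that each point of $Z$ is linearly unstable or has a local center manifold $W$ in which the orbits of $F$ that stay in $W$ and converge to points of $Z$ fill a null subset of $W$. Then $Z$ is negligible.*

*(b) The folds form a negligible set.*

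*(c) Convergence to an attracting rest point is exponential. Near such a point and the equilibrium of (1), all solutions converge, and the map from joint initial states to limits is a submersion into the rest manifold.*

*Proof.* (a) Fix the module trajectory and put $\tau=\exp(-\varepsilon t)$, where $\varepsilon=\lambda_0/11$. By (2), $y-x^*$ and its time derivatives are $C^{10}$ functions of $\tau$ when extended by zero to $\tau\le0$. Thus $(\zeta,\tau)$ obeys an autonomous $C^{10}$ system. The added eigenvalue is $-\varepsilon$, so center manifolds of $F$ remain center manifolds.

By Lemma 1, each point of $Z\times\{0\}$ has a neighborhood in which the orbits that stay there and converge to a point of $Z\times\{0\}$ fill a null set. Indeed, they lie on a submanifold of positive codimension or in the preimage of a null set under $\Pi$.

Countably many such neighborhoods cover $Z\times\{0\}$. An orbit converging to a point of this set remains in one of them from some integer time on. Flow maps are local diffeomorphisms, so the whole basin is null. Each slice $\tau\in(0,1)$ of the basin contains a diffeomorphic image of the set of initial states in question. Fubini's theorem proves (a).

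(b) At a fold, the rest manifold is a hypersurface $\{\chi=0\}$ of $W$, with $d\chi\ne0$. On $W$ we can write $F=\chi Y$, and regularity gives $Y\ne0$ locally. Nearby folds satisfy $d\chi(Y)=0$. They are therefore critical points of the projection of the hypersurface along the orbits of $Y$. By Sard's theorem, the $Y$-orbits through them fill a null subset of $W$. An $F$-orbit converging to a fold within the flow box lies on one of these orbits, so (a) applies.

(c) Apply Lemma 1(ii) to the joint system of the player and (1). Its center manifold is the rest manifold, and $\Pi$ is the limit map. $\square$

### 4.2 Direction learning for first-order systems

For $r=1$ and scalar $\theta$, the closed loop is
$$
\dot x=bN(k)(e+\phi p)+\phi\theta,\qquad \dot k=e(e+\phi p),\qquad \dot p=\phi e,\tag{6}
$$
where $e=x-y$ and $\phi=\phi(x)$.

**Theorem 1.** *Under Assumption 1, every solution of (6) converges to a rest point. Put $\kappa=\theta\phi''(x^*)/2$.*

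*(i) If $\phi(x^*)=0\ne\phi'(x^*)$, then $bN(k(\infty))>0$ on a nonempty open set of joint initial states.*

*(ii) Suppose that*
$$\phi(x^*)=\phi'(x^*)=0,\qquad \kappa\ne0,\qquad \kappa^2\ge4\pi^2b.$$
*Then, on a nonempty open set of joint initial states, $N(k(\infty))=0$, $bN(k(t))>0$ for all large $t$, and $\liminf_{t\to\infty}t|x(t)-x^*|>0$.*

*(iii) In every other case the player learns its direction, and $\zeta(t)$ converges exponentially for almost every $\zeta(0)$.*

*Proof.* **Step 1: Convergence.** Put $s=k-p^2/2$, a splitting already used in [12]. Since $\dot s=e^2\in L^1$, $s$ converges. If $\phi(x^*)=0$, then $\dot p=O(|x-x^*||e|)\in L^1$. Otherwise $\dot x\to0$ shows that every limit point of $p$ solves
$$bN\big(s(\infty)+p^2/2\big)p+\theta=0.$$
The left side is a nonconstant entire function of $p$. The limit set of $p$ is connected, so it is a single point. In both cases $p$ and $k$ converge.

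In the following calculations $y\equiv x^*$. Lemmas 1 and 5 transfer the conclusions to the actual system.

**Step 2: $\phi(x^*)\ne0$.** The rest points satisfy $e=0$ and $bN(k)p+\theta=0$. Their characteristic polynomial is
$$\lambda(\lambda^2-bN\lambda-bc),\qquad c=\phi(x^*)^2(N+N'p^2).$$
Those with $bN>0$ are linearly unstable. Those with $bN<0$ are regular, because the rest curve and $\ker DF$ are defined by the independent functions $e$ and $N(k)p$ and by their differentials, respectively. They are attracting, folds or linearly unstable according as $bc$ is negative, zero or positive.

A rest point with $N=0$ requires $\theta=0$. Its trace is zero, so it is linearly unstable or its center manifold is three-dimensional. When $\theta=0$, the function $e^2/2-bM(k)$ is conserved. Orbits converging to such points lie on the countably many null level sets with values $-bM(j\pi)$, $j\in\mathbb Z$. Lemma 5 proves (iii) in this case.

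**Step 3: $\phi(x^*)=0$.** The rest set is the plane $e=0$, and the eigenvalue transverse to it is
$$bN+\phi'(x^*)(bNp+\theta).\tag{7}$$
If $\phi'(x^*)\ne0$, choose $k$ with $bN(k)>0$, and then choose $p$ to make (7) negative. Lemma 5(c) proves (i).

Suppose from now on that $\phi'(x^*)=0$. Then (7) equals $bN$, so only limits with $k=k_*\in\pi\mathbb Z$ remain to be examined. At these points $DF=0$, and the center manifold is three-dimensional.

Write $\phi(x^*+e)=e^2\chi(e)$ and $J=1+e\chi(e)p$. Near such a point, $\dot k=e^2J>0$ off the invariant plane $e=0$. Thus a nonconstant orbit approaches $k_*$ from below, and
$$
\frac{de}{dk}=\frac{bN(k)}e+\frac{\theta\chi}{J},\qquad
\frac{dp}{dk}=\frac{e\chi}{J},\qquad
\frac{\theta\chi}{J}=\kappa+O(e).\tag{8}
$$
Put $\ell=k_*-k$.

**Step 4: Proof of (ii).** Take $k_*=\pi$ if $b>0$, and $k_*=0$ if $b<0$. In both cases
$$0<bN(k_*-\ell)\le\kappa^2\ell/4$$
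for small $\ell>0$. Let
$$\varrho=-e\operatorname{sgn}\kappa,\qquad \beta(\ell)=\tfrac12|\kappa|\,\ell(1-\sqrt\ell).$$
On the surface $\varrho=\beta(\ell)$, with $|p|\le1$, (8) gives
$$
\frac{d(\varrho-\beta)}{dk}\le\frac{|\kappa|}{2(1-\sqrt\ell)}-|\kappa|+\frac{|\kappa|}2\Big(1-\frac32\sqrt\ell\Big)+O(\ell)
=-\frac{|\kappa|}4\sqrt\ell+O(\ell).
$$
This is negative for small $\ell$. Moreover, $p$ changes by only $O(\ell(0)^2)$ while $0<\varrho<\beta(\ell)$. Hence orbits starting in this open region, sufficiently near $(x^*,k_*,0)$, remain in it and near that point.

Their limits have $\ell=0$, since otherwise $\dot\varrho/\varrho$ would tend to $bN>0$. Also $\dot\varrho\ge-C\varrho^2$ for some constant $C$. Thus $\varrho$, and with it $\ell$, is eventually at least a positive multiple of $1/t$.

The preimage of this region under $\Pi$ is an open set of joint initial states. Their solutions are exponentially close to the orbits just described, which proves (ii).

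**Step 5: The remaining cases.** Here $\kappa=0$, or $b>0$ and $\kappa^2<4\pi^2b$. We show that the limits with $k=k_*$ are negligible.

If $bN<0$ immediately to the left of $k_*$, the divergence of (8) in $(e,p)$ is $-bN/e^2+O(1)$. It is bounded below. Lemma 3, with $K$ a segment of the line $e=0$, shows that the converging orbits fill a null set.

Suppose that $bN>0$ immediately to the left of $k_*$. If $\kappa=0$, then $d|e|/dk\ge-C|e|$, so a nonzero $e$ cannot tend to zero.

Otherwise $b>0$, and $k_*$ is an odd multiple of $\pi$. Hence $bN=(\mu+o(1))\ell$ with $\mu=bk_*^2>\kappa^2/4$. Along a nonconstant converging orbit, the ratio $R=|e|/\ell$ would satisfy
$$
\ell\frac{dR}{dk}\ge R+\frac{\mu+o(1)}R-|\kappa|+o(1)\ge2\sqrt\mu-|\kappa|+o(1).
$$
It follows that $R\to\infty$. But $d|e|/dk\ge-C$ and $e\to0$ imply $|e|\le C\ell$, a contradiction.

By Lemma 5, almost every solution converges exponentially to a point with $bN<0$. $\square$

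**Remark 2.** The inequality in (ii) is automatic for $b<0$, and it is a sharp threshold for $b>0$. Case (ii) is a counterpart, for the sign of a Nussbaum gain, of the degenerate attraction found in [7].

### 4.3 Direction learning for second-order systems

**Theorem 2.** *Under Assumption 1, every solution of (5) converges to a rest point, and $bN(k(\infty))\le0$ for almost every $\zeta(0)$. If $\phi(x^*)\theta\ne0$, the player learns its direction, and $\zeta(t)$ converges exponentially for almost every $\zeta(0)$.*

*Proof.* The derivative of $k-p^2/2$ is $\xi(\xi+\dot e)\in L^1$. Step 1 of the preceding proof therefore applies, with $\dot v\to0$ in place of $\dot x\to0$. The trace of $DF$ is $2bN$, so Lemma 5(a) gives the weak inequality.

Let $\phi(x^*)\theta\ne0$. The rest points satisfy $e=v=0$ and $p=-\theta/(bN(k))$, with $N(k)\neq0$. They are regular, since $\ker DF$ is defined by $de=dv=d(Np)=0$. Their normal eigenvalues are the roots of
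$$
\lambda^3+2\nu\lambda^2+(\nu+\gamma)\lambda+\gamma,\qquad
\nu=-bN,\quad \gamma=-b\phi(x^*)^2(N+N'p^2).
$$
A rest point that is not linearly unstable has $\nu>0$. If $\gamma=0$, it is a fold. Otherwise it is attracting, or its roots are $-2\nu$ and a nonzero imaginary pair.

In the last case $2\nu(\nu+\gamma)-\gamma=0$. The left side is meromorphic in $k$ with a pole at $\pi$, so there are only countably many such points. It suffices to show that each is negligible.

For $y\equiv x^*$, the function $s=k-p^2/2-e^2/2$ satisfies
$$\dot s=Q(\eta):=(e+v)^2+v^2,\qquad \eta=(e,v).$$
The rest curve has tangent $(dk,dp)=(N,-N'p)$, on which $ds=N+N'p^2\ne0$. An eigenvector for an eigenvalue $\mathrm i\omega\ne0$ has $e\ne0$ and $v=\mathrm i\omega e$. Consequently $(\eta,s)$ are coordinates on the three-dimensional center manifold. There $\dot\eta=G(\eta,s)$ with $G(0,s)=0$, and
$$
\operatorname{div}_\eta(G/Q)\,ds=\Big(\operatorname{div}_\eta G-\frac d{dt}\log Q\Big)dt.\tag{9}
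$$

Choose a complex coordinate $\varrho\exp(\mathrm i\varphi)$, linear in $\eta$, in which $D_\eta G(0,s)$ is multiplication by $\mu(s)+\mathrm i\omega(s)$. Then
$$\dot\varrho=\mu\varrho+O(\varrho^2),\qquad \dot\varphi=\omega+O(\varrho),\qquad \dot s=O(\varrho^2).$$
Expand $G$ to second order in $\eta$. The terms $2\mu$ cancel in the following difference, and for suitable $C^1$ coefficients $d_j$ we obtain
$$
\begin{aligned}
\operatorname{div}_\eta G-\frac d{dt}\log\varrho^2
&=\sum_{j=\pm1,\pm3}d_j(s)\varrho\exp(\mathrm ij\varphi)+O(\varrho^2)\\
&=\frac d{dt}\sum_{j=\pm1,\pm3}\frac{d_j(s)\varrho\exp(\mathrm ij\varphi)}{\mu+\mathrm ij\omega}+O(\varrho^2).
\end{aligned}
$$
The ratio $Q/\varrho^2$ lies between two positive constants, and $\int Q\,dt$ is finite along a converging orbit. Thus the integral of (9) is bounded. Lemma 3 with $K=\{0\}$, followed by Lemma 5, completes the proof. $\square$

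### 4.4 Direction learning for more general systems

For (3)–(4), define
$$
c_j=N(k_j)|w_j|^2+N'(k_j)h_j^2,\qquad \Delta=\prod_{j=1}^r(-c_j).\tag{10}
$$
The player can compute these signals. Adaptation in stage $j$ changes $\alpha_j$ at the rate $c_jz_j$, so $c_j$ is the effective integral gain of that stage.

The steady-state values $x_1^*=x^*,x_2^*,\dots,x_{r+1}^*$ are determined successively by (3). Call the player *loaded* if every drift $\phi_j^T\theta_j$ is nonzero there. Equivalently, $x_{j+1}^*\ne0$ for $1\le j\le r$.

**Theorem 3.** *Let Assumption 1 hold, and let $r\ge1$. Along every solution of (3)–(4), $\Delta(t)$ converges. If $\Delta(\infty)\ne0$, then $\zeta(t)$ converges. For almost every $\zeta(0)$,*
$$\Delta(\infty)\,b_1b_2\cdots b_r\ge0.$$
*For a loaded player, all rest points are regular, $\Delta$ vanishes only on a null subset of the rest manifold, and $\Delta b_1\cdots b_r>0$ at every attracting rest point.*

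*Proof.* **Step 1: A determinant identity.** Set $y\equiv x^*$. Let $g_j$ be the right side of (3), and let $Y_j$ be the vector field $(h_j,w_j)$ acting on $(k_j,p_j)$. Then $F=PX$, where
$$X=(z_1,\dots,z_r,g_1,\dots,g_r)^T,\qquad P=[Y_1,\dots,Y_r,\partial_{x_1},\dots,\partial_{x_r}].$$
We have
$$
Y_j\alpha_j=c_j,\qquad \psi_j=-\sum_{l<j}z_lY_l\alpha_{j-1},\qquad
\dot k_j-p_j^T\dot p_j=z_j(z_j+\psi_j).\tag{11}
$$
By induction on $j$, the rest set is exactly $\{X=0\}$.

Put $L=(DX)P$. At a rest point $DF=P(DX)$, so $L$ and $DF$ have the same nonzero eigenvalues. Reorder the rows of $L$ as
$$z_1,g_1,\dots,g_{r-1},z_2,\dots,z_r,g_r,$$
and place the columns $\partial_{x_j}$ before the columns $Y_j$. The result is lower triangular, with diagonal
$$1,\ b_1,\dots,b_{r-1},\ -c_1,\dots,-c_{r-1},\ b_rc_r.$$
The two permutations have signs $(-1)^{r-1}$ and $(-1)^r$. Hence
$$\det L=\Delta\,b_1\cdots b_r.\tag{12}$$

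**Step 2: Convergence.** Along an actual solution, replacing $y$ by $x^*$ changes the functions above by $O(\exp(-\lambda_0t))$. By Lemma 4, $X\in L^2$ and $X\to0$.

Suppose that $\Delta(t)$ does not tend to zero. Then the solution has a limit point $q$ at which $L$ is invertible. In a ball around $q$, set $\tilde\zeta=\zeta-PL^{-1}X$. Since $\dot\zeta=PX+O(\exp(-\lambda_0t))$,
$$
\frac{d\tilde\zeta}{dt}=-\Big(\frac d{dt}PL^{-1}\Big)X+O(\exp(-\lambda_0t))=O\big(|X|^2+\exp(-\lambda_0t)\big).
$$
This bound is integrable, and $\tilde\zeta-\zeta=O(|X|)$. Start at a sufficiently late time at which $\zeta$ is close to $q$. While it remains in the ball, $\zeta$ can then move only an arbitrarily small distance. It therefore never leaves, and $\zeta\to q$.

**Step 3: The sign.** The matrix $L$ has even size. If $\det L<0$, it has a positive real eigenvalue. The asserted inequality follows from (12) and Lemma 5(a).

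**Step 4: Loaded players.** At every rest point, $w_j\ne0$ and $N(k_j)h_j=x_{j+1}^*\ne0$. Thus $P$ is injective. Repeating Step 1 with $(0,w_j)$ in place of $Y_j$ replaces $c_j$ by $N(k_j)|w_j|^2\ne0$, so $DX$ is surjective. The rest points are therefore regular, and their normal eigenvalues are those of $L$. In particular, $\det L>0$ at attracting points.

The rest manifold is obtained by choosing successively $k_j\notin\pi\mathbb Z$ and $p_j$ in the hyperplane $w_j^Tp_j=x_{j+1}^*/N(k_j)$. On it,
$$c_j=N(k_j)|w_j|^2+(x_{j+1}^*)^2\frac{N'(k_j)}{N(k_j)^2}.$$
Here $w_j$ depends only on earlier stages. With those fixed, this meromorphic function of $k_j$ has only countably many zeros. Fubini's theorem finishes the proof. $\square$

**Remark 3.** Step 3 is the determinant argument familiar from integral control [13]. Theorem 3 allows the test to return zero. We do not prove that this event is null for all loaded players, or that the whole state converges when it occurs.

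To show that the product is the most one can recover, we need a single matrix that is compatible with half of all sign patterns. The proof uses the successive scaling idea of Fisher and Fuller [14].

**Lemma 6.** *There is an invertible $r\times r$ lower Hessenberg matrix $H$, with ones on its superdiagonal, that has the following property. For every sign vector with product $-1$, some diagonal matrix $B$ with these signs makes $BH$ Hurwitz.*

*Proof.* For an interval of indices $I=\{i,\dots,l\}$, let $H_I$ be the corresponding principal submatrix. The number $\det(-H_I)$ is affine in $H_{li}$ with coefficient $\pm1$. Choosing entries in order of increasing $l-i$, we can make all these determinants negative.

We prove the assertion for every $H_I$ by induction on $|I|$. Suppose that the signs on $I$ have product $-1$. Let $j$ be the first index such that the part of $I$ to its right is empty or has product $-1$. By minimality, the part to its left is also empty or has product $-1$.

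Deleting row and column $j$ leaves a block triangular matrix with these two parts as diagonal blocks. Choose their gains by induction. For small $|b_j|$, all but one of the eigenvalues of $BH_I$ have negative real part, and the remaining one is real. It is negative because $\det(-BH_I)>0$. $\square$

**Theorem 4.** *Let Assumption 1 hold, let $r\ge2$, and let $\phi_j=(1,x_1,\dots,x_j)^T$. For each $\epsilon\in\{-1,1\}$ there are $2^{r-1}$ loaded plants (3), one for each sign vector $(\operatorname{sgn}b_j)_j$ with product $\epsilon$, that have the same rest set and a common attracting rest point. For one of them,*
$$b_jN(k_j(\infty))>0\qquad\text{for all }j$$
*on a nonempty open set of joint initial states.*

*Consequently, suppose that a measurable function $T$ satisfies*
$$T(\zeta(\infty))=\Gamma(\operatorname{sgn}b_1,\dots,\operatorname{sgn}b_r)$$
*for every plant with these regressors and almost every joint initial state whose solution converges. Then $\Gamma$ depends only on the product of its arguments.*

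*Proof.* **Step 1: The regulator state.** Set $y\equiv x^*$. Choose $k_j$ so that $N_j=N(k_j)$ satisfies $N_jN'(k_j)<0$ and $\operatorname{sgn}\prod_jN_j=\epsilon$. Values slightly below $\pi$ or $2\pi$ will do.

Let the only nonzero entries of $p_j$ be $p_j^0$, which multiplies the constant entry of $\phi_j$, and $K_j\in\mathbb R^j$, which multiplies $(x_1,\dots,x_j)$. We construct a point with $z=0$ recursively, starting from $x_1^*=x^*$. At stage $j$, the vector $w_j$ is already determined. Since
$$\nabla_x\alpha_j=N_j\big(K_j+\nabla_x(z_j+\psi_j)\big),$$
we can prescribe this gradient in $\mathbb R^j$ arbitrarily by choosing $K_j$. Then choose $p_j^0$ so that
$$h_j^2=-N_j(|w_j|^2+1)/N'(k_j),$$
and put $x_{j+1}^*=N_jh_j\ne0$. This gives $c_j=-N_j$.

Write $m_{jl}=Y_l\alpha_j$ at the constructed point, so that $m_{jl}=0$ for $l>j\ge0$. By (11),
$$
m_{jj}=-N_j,\qquad
m_{jl}=N_j\Big(-m_{j-1,l}+\sum_{i=1}^{j-1}m_{j-1,i}\,m_{i-1,l}\Big)\quad(l<j).
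$$
In particular, these numbers do not depend on the prescribed gradients.

**Step 2: The gradients.** Put $A_{jl}=-m_{j-1,l}$ and $C=(m_{r1},\dots,m_{rr})$. The matrix $A$ is strictly lower triangular with nonzero subdiagonal. Its only eigenvectors are multiples of the last unit vector $\mathbf e_r$, and $C\mathbf e_r\ne0$. Hence $(C,A)$ is observable. Choose $\mu\in\mathbb R^r$ such that $A-\mu C$ is Hurwitz. By a small perturbation we may assume $\mu_1\ne0$.

Let $H$ be given by Lemma 6, and put $\gamma=H^{-1}\mathbf e_r$. Then $\gamma_1\ne0$, since otherwise the first $r-1$ equations would force $\gamma=0$. Put $\rho=\gamma_1/\mu_1$, and choose a unit lower triangular matrix $U$ with $U\gamma=\rho\mu$.

Let $H_\rho$ be $H$ with its last row multiplied by $\rho$. Prescribe the gradients in Step 1 so that $\partial z/\partial x=U$ and $\nabla_x\alpha_r$ is the last row of $H_\rho$.

**Step 3: The plants.** Consider
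$$
\dot x_j=b_j\Big(x_{j+1}-x_{j+1}^*+\sum_{l\le j}H_{jl}(x_l-x_l^*)\Big)\quad(j<r),\qquad
\dot x_r=b_r(u-x_{r+1}^*).
$$
These plants are loaded, and their rest set does not depend on $B=\operatorname{diag}(b_j)$. At the constructed point,
$$L=\begin{pmatrix}A&U\\ B\mathbf e_rC&BH_\rho\end{pmatrix}.$$
The Schur complement of $BH_\rho$ is
$$A-UH_\rho^{-1}\mathbf e_rC=A-\mu C,$$
which is Hurwitz and independent of $B$.

By Lemma 6, $BH_\rho$ can be made Hurwitz for every sign vector with product $-\operatorname{sgn}\rho$. After multiplying each such $B$ by a large positive number, Lemma 2 makes $L$ Hurwitz. Then $DX$ has full rank, and the point is attracting for all these plants.

By (12), $\prod_jb_jN_j=\det L>0$, so their common sign product is $\epsilon$. One of the plants has $\operatorname{sgn}b_j=\operatorname{sgn}N_j$ for all $j$. Lemma 5(c) gives the stated open set.

**Step 4: The consequence.** By Lemma 5(c), each plant's limit map is a submersion onto a neighborhood of the common point in the rest manifold. For each plant, $T$ must therefore equal the corresponding value of $\Gamma$ almost everywhere on the intersection of these neighborhoods. The values must coincide. This holds for both choices of $\epsilon$. $\square$

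## 5 Discussion of the Fully Distributed Implementation

In [1, Section 5], the gains of (1) are adapted, and (2) is no longer guaranteed. That module still has bounded states, with $y\to x^*$ and $\dot y\in L^2$. These properties suffice for direction learning.

**Theorem 5.** *Let $\phi$ be smooth, with $\phi(x^*)\theta\ne0$. Let $y$ be any fixed smooth reference such that $y\to x^*$, $\dot y\in L^2$, and $\dot y,\ddot y$ are bounded. Then every solution of (5) or (6) converges, and $bN(k(\infty))<0$ for almost every $\zeta(0)$.*

*Proof.* The first part of the proof of Lemma 4 gives boundedness and $z\in L^2$. Since $\ddot z$ is bounded, $z$ and $\dot z$ tend to zero, as does $\dot y$. The convergence arguments of Theorems 1 and 2 apply and give $bN(k(\infty))p(\infty)=-\theta\ne0$.

The divergence of (6) is $bN+\phi'(x)(bNp+\theta)$, which tends to $bN(k(\infty))$. The divergence of (5) tends to $2bN(k(\infty))$.

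Suppose that this limit is positive on a set of positive measure. Pass to a subset of positive measure on which the solutions are uniformly bounded. By Liouville's formula and Fatou's lemma, the volume of its image tends to infinity, a contradiction. $\square$

## 6 Examples

### 6.1 A gain with the wrong sign at all positive times

Let the Nash equilibrium be the origin. As in the simulations of [1], initialize all auxiliary variables at zero, so that $y\equiv0$. Take
$$\dot x=u-200x^2,\qquad \phi(x)=x^2,\qquad 0<x(0)<\pi.$$
Then $x>0$, $p\ge0$, and
$$\frac{dx}{dk}=\frac{N(k)}x-\frac{200}{1+xp},\qquad \frac{dp}{dk}\le x.$$
While $x\le\pi-k$, we have $p\le\pi^2/2$ and hence $1+xp<17$. On the boundary $x=\pi-k$,
$$dx/dk\le\pi^2-200/17<-1.$$
Therefore $0<x<\pi-k$ for all time. The action converges to the equilibrium although $bN(k(t))>0$ for every $t>0$.

### 6.2 Two opposite plants with the same attracting limits

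The ambiguity in Theorem 4 also occurs for the second-order strategy of [1] with scalar parameters. Write $(x_1,x_2)=(x,v)$, and take $\phi_1=x$, $\phi_2=1$, $x^*=1$ and
$$\dot x=b_1(v-x),\qquad \dot v=b_2(u-1),\qquad (b_1,b_2)=(3,1)\ \text{or}\ (-1,-3).$$
The two plants have the same rest set. We show that they share attracting points with *any* prescribed signs of $N_1=N(k_1)$ and $N_2=N(k_2)$.

Choose a critical point $k_1$ of $N$ with $|N_1|>2$ and the required sign. At rest, $c_1=N_1$ and $a:=\partial_x\alpha_1=N_1+1$. Moreover,
$$c_2=N_2(1+2a^2)+N'(k_2)/N_2^2.$$
This function of $k_2$ changes sign in both $(\pi,2\pi)$ and $(2\pi,3\pi)$. Choose a sign-changing zero $k_2$ at which $N_2$ has the required sign.

Write $w_2=(1,-ax,-av)^T$ and $p_2=(q_0,q_1,q_2)^T$. Fix $q_2$ by $N_2(1-aq_2)=1$, and let $q_0$ be determined by $u=1$. In the notation of Theorem 3, the linearization is
$$
\dot z_1=g_1,\qquad \dot g_1=b_1(g_2-g_1),\qquad \dot g_2=b_2(g_2-Rg_1-Sz_1),
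$$
together with an equation for $z_2$, which does not feed back because $c_2=0$. Here
$$R=N_2(a+N_1+aq_1),\qquad S=N_1N_2(1+q_1+q_2).$$
For both plants, the characteristic polynomial of $L$ is
$$\lambda\big(\lambda^3+2\lambda^2+3(R-1)\lambda+3S\big).$$
As $N_1N_2q_1\to+\infty$, we have $S\to+\infty$ and $R/S\to1+1/N_1>1/2$. The cubic is then Hurwitz.

Finally, perturb $k_2$ within the rest set so that $c_1c_2$ is small and positive. By (12), the fourth eigenvalue becomes negative for both plants.

## 7 Conclusion

Reaching the Nash equilibrium with a Nussbaum gain does not always mean that the control direction has been learned. A first-order player with a scalar parameter learns its direction almost surely, with exponential convergence, except in two explicitly described cases. A double-integrator player does so whenever its drift is nonzero at the equilibrium.

With several unknown directions, the signs of the Nussbaum gains can all be wrong. The effective integral gains almost surely give the correct product of the directions whenever their own product has a nonzero limit, and the limit state cannot in general give more. Whether that limit is almost surely nonzero for every loaded player remains open.
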